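\documentclass{article}
\usepackage{amssymb,amsmath,amsthm,a4wide}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\Xg}{X_{goal}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\itshape Gate Generation Time under $T$-Sampling Stabilization:\\
Fixed versus Resampled Amplitudes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Silveira, Pereira da Silva and Rouchon generate quantum gates by Lyapunov
tracking of a reference made of $M$ harmonics of period $T$. The amplitudes
are either fixed or drawn anew in each period, and both laws converge
exponentially. This paper asks how their convergence times grow with the number
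$N$ of qubits. Suppose that the amplitudes are fixed and that the number of
inputs and the design parameters are polynomially bounded. Then some gate needs
time $\exp(2^N/\poly(N))$ to reach constant accuracy, and almost every gate has
asymptotic convergence rate at most $\exp(-4^N/\poly(N))$. Suppose instead that
the amplitudes are resampled. On a qubit chain, with suitable polynomial
parameters (weak reference, long period, small gain), every gate with spectrum
in the right half-plane is then reached to accuracy $\delta$ in time
$4^N\poly(N)\ln(1/\delta)$, with probability at least $1-\delta$. An arbitrary
gate is obtained by playing the pulse for a square root twice. With Gaussian in
place of uniform amplitudes, the guaranteed mean decay rate is within a factor
$1+o(1)$ of the best that any goal-independent reference can give at the same
gain.
\end{abstract}

\section{Introduction}

Consider the driftless quantum system
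\begin{equation}\label{sys}
 \dot X(t)=\sum_{k=1}^m u_k(t)S_kX(t),\qquad X(0)=I,
\end{equation}
on $\mathrm U(n)$, where the $S_k$ are skew-Hermitian with operator norm
$\|S_k\|\le1$. In \cite{SPR}, a gate $\Xg$ is generated by making the samples
$X(jT)$ converge to it. The input is a Lyapunov feedback added to a sine series
with $M$ harmonics, which serves as the reference of Coron's Return Method
\cite{Coron}. The \emph{deterministic law} keeps the amplitudes of the series
fixed. The \emph{stochastic law} resamples them in each period. The present
paper studies the following quantities.

\begin{definition}
The \emph{generation time} and the \emph{asymptotic rate} of a gate are
\[
 t_\delta(\Xg)=\inf\{jT:\|X(jT)-\Xg\|\le\delta\},\qquad
 \gamma(\Xg)=-\limsup_{j\to\infty}\frac{\ln\|X(jT)-\Xg\|}{jT}.
\]
\end{definition}

How do they behave when $n=2^N$ and only polynomially many harmonics are
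allowed? In particular, does resampling change the order of growth? The rates in
\cite{SPR} come from compactness arguments, which do not distinguish the two
laws. Two-qubit simulations there favour resampling, and \cite[Remark 3]{SPR}
suggests, without proof, that it helps by moving the slowest direction.

The answer is that the deterministic law takes doubly exponential time, for all
polynomially bounded parameters, while the stochastic law takes singly
exponential time, for suitable ones. The main deterministic result holds for
every system \eqref{sys}. The main stochastic result holds for controllable
systems in which the global phase is a separate input, under conditions on the
parameters that involve a spectral gap. On a qubit chain it gives the time
$4^N\poly(N)\ln(1/\delta)$. A third result shows that no goal-independent
reference can guarantee a substantially better rate at the same gain. All three
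results concern the nonlinear closed loop.

This line of work starts with \cite{SPR09} and continues with the iterative
algorithm RIGA, see \cite{PR}. To my knowledge, it contains no bound on the rate
in terms of the dimension. Randomization is known to help the Kaczmarz method
\cite{SV} and coordinate descent, where the gap between the cyclic and random
orders is polynomial in the dimension \cite{SY}. Here the gap is exponential in
the dimension. The importance of the time--bandwidth product in quantum control
was stressed in \cite{LM}.

The closest precedent for the stochastic result is randomized gradient descent
on the unitary group \cite{MEA,MADS}. The idea that a direction drawn from a
unitary design captures a fraction about $n^{-2}$ of the squared gradient is
taken from there. Those works assume that such directions are available. Here
they must be produced by a few random harmonics, with an error that is
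exponentially small in $N$. White noise is known to produce designs \cite{On}.
Random Fourier pulses were considered in \cite{BBK}, under Gaussian and Markov
approximations. The proof below replaces both approximations by estimates. It
uses the gap theorem of \cite{BHH} and a smoothing inequality of \cite{EK}.

Sections \ref{sdet} and \ref{ssto} recall the two laws. Section \ref{sapp}
describes the consequences for qubits, and Section \ref{smain} states the
general theorems. These are proved in Sections \ref{pdet}--\ref{popt}. Section
\ref{sconc} discusses their limits. Auxiliary results are in the appendices.

\section{Convergence Time of $T$-Sampling Stabilization}

Throughout, $n\ge2$, $\iota$ is the imaginary unit and $\tr=\frac1n\mathrm{Tr}$.
Put $\langle A,B\rangle=\mathrm{Re}\,\tr(A^\dag B)$ and
$|A|=\langle A,A\rangle^{1/2}$, so that $|A|\le\|A\|$. The eigenvalues of a
unitary matrix are written $e^{\iota\theta_i}$, with \emph{eigenphases}
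$\theta_i\in(-\pi,\pi]$. The letters $c,C$ denote positive absolute constants
that may change from line to line.

\subsection{Deterministic Control Laws}\label{sdet}

Let $\omega=2\pi/T$ and $\mathbf a=(a_{k\ell})\in\RR^{mM}$. The reference
controls, and their size relative to the bandwidth, are
\begin{equation}\label{ref}
 \overline u_k(t)=\sum_{\ell=1}^M a_{k\ell}\sin(\ell\omega t),\qquad
 \Lambda(\mathbf a)=\frac1{M\omega}\sum_{k,\ell}|a_{k\ell}|.
\end{equation}
Let $U(t)$ solve \eqref{sys} with $u=\overline u$. Since $\overline u$ is odd
and $T$-periodic, $U$ is even and $T$-periodic. The same holds for
$s_k(t)=U(t)^\dag S_kU(t)$.

On the set $\mathcal W$ of unitary matrices without the eigenvalue $-1$, define
\[
 V(Y)=\frac1n\sum_i\tan^2(\theta_i/2),\qquad Z(Y)=Y(Y-I)(Y+I)^{-3}.
\]
The matrix $Z(Y)$ is skew-Hermitian with eigenvalues $\iota\alpha(\theta_i)$,
where $\alpha(\theta)=\tan(\theta/2)/(4\cos^2(\theta/2))$ is an odd increasing
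bijection from $(-\pi,\pi)$ to $\RR$. For $w\in\mathfrak u(n)$,
\begin{equation}\label{grad}
 \tfrac{d}{ds}V(e^{sw}Y)\big|_{s=0}=4\langle Z(Y),w\rangle .
\end{equation}
Fix a gain $g>0$ and $\Xg\in\mathcal W$. The control is
$u=\overline u+\widetilde u$, and the error $Y=U^\dag X\Xg^\dag$ obeys
\begin{equation}\label{loop}
 \dot Y=\sum_k\widetilde u_ks_k(t)Y,\qquad
 \widetilde u_k=-g\langle Z(Y),s_k(t)\rangle,\qquad Y(0)=\Xg^\dag .
\end{equation}
This is the law of \cite{SPR} with gains $f_k=g/n$. The error used there is
$\Xg^\dag Y\Xg$, and the Lyapunov function is $nV$. By \eqref{grad},
\begin{equation}\label{energy}
 V(Y(0))-V(Y(t))=\frac4g\,\mathcal E(t),\qquad
 \mathcal E(t)=\int_0^t\sum_k\widetilde u_k^2 .
\end{equation}
The sublevel sets of $V$ are compact, so solutions exist for all $t\ge0$. Since
$U(jT)=I$,
\begin{equation}\label{dist}
 \|X(jT)-\Xg\|^2=\|Y(jT)-I\|^2\le4nV(Y(jT)).
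\end{equation}

\subsection{Stochastic Control Laws}\label{ssto}

Now let the $a_{k\ell}$ be drawn afresh on each interval $[jT,(j+1)T)$, all
independent, with mean zero and variance $\nu^2/M$. In the \emph{uniform law},
which is that of \cite{SPR}, they are uniform on an interval. In the
\emph{Gaussian law} they are normal. Equations \eqref{loop}--\eqref{dist} remain
valid. These laws will be studied under the following hypothesis.
\begin{itemize}
\item[(H)] The $S_k$ generate $\mathfrak u(n)$, $m\le n^2$, $S_m=-\iota I$, and
$S_1,\dots,S_{m-1}$ are traceless.
\end{itemize}
Put $\mu=\sum_{k<m}|S_k|^2$.

Let $\mathcal R(U)=\mathrm{Ad}(U)^{\otimes4}$ act on
$(\CC^{n\times n})^{\otimes4}$, each factor carrying the Hermitian product
$\tr(A^\dag B)$. Let $\mathcal H$ be the orthogonal complement of the invariant
vectors, and let $B_k=d\mathcal R(S_k)$. Then $\|B_k\|\le8$.

\begin{definition}
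System \eqref{sys} has \emph{gap} $\lambda\in(0,1]$ if
$\sum_k\|B_kv\|^2\ge\lambda\|v\|^2$ for all $v\in\mathcal H$.
\end{definition}

Every controllable system has a gap, because a vector killed by all the $B_k$ is
invariant.

\subsection{Application to Quantum Control}\label{sapp}

The \emph{chain} of $N\ge2$ qubits has $n=2^N$ and $m=3N$. Its Hamiltonians
$\iota S_k$ are
\[
 \sigma_x^{(i)},\ \sigma_y^{(i)}\ \ (i\le N),\qquad
 \tfrac13\big(\sigma_x^{(i)}\sigma_x^{(i+1)}+\sigma_y^{(i)}\sigma_y^{(i+1)}
 +\sigma_z^{(i)}\sigma_z^{(i+1)}\big)\ \ (i<N),\qquad I .
\]
For $N=2$ this is the example of \cite{SPR}, up to normalization. The chain
satisfies (H) and has a gap independent of $N$ (Appendix \ref{agap}). The
theorems of the next section give the following.

\begin{corollary}\label{cor}
Let $n=2^N$ with $N$ large.
\begin{enumerate}
\item Consider the deterministic law for any system \eqref{sys}, with
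$m,M,T,g,\Lambda(\mathbf a)$ bounded by a polynomial in $N$. Then
$\gamma(\Xg)\le\exp(-4^N/\poly(N))$ for almost every gate, and
$t_{1/2}(\Xg)\ge\exp(2^N/\poly(N))$ for some gate with eigenphases in $[-1,1]$.
\item For the chain, there are polynomially bounded parameters for which the
uniform law has the following property. For every gate with eigenphases in
$[-\pi/2,\pi/2]$ and every $\delta\in(0,1/2]$, one has
$t_\delta(\Xg)\le4^N\poly(N)\ln(1/\delta)$ with probability at least $1-\delta$.
\end{enumerate}
\end{corollary}

Part 1 applies to every amplitude vector that the law in part 2 can draw. The
separation is therefore caused by resampling alone. As noted in the proof of
\cite[Theorem 4]{SPR}, every gate has a square root with eigenphases in
$[-\pi/2,\pi/2]$. Playing the recorded pulse for that root twice generates the
gate with error at most $2\delta$.

\subsection{Main Results}\label{smain}

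\begin{theorem}[Fixed Amplitudes]\label{tdet}
Let the system \eqref{sys} and $M,T,g,\Lambda$ be arbitrary. For $D>0$ put
\[
 \eps(D)=2M\exp\Big(3\Lambda+2-\frac{D}{mM}\Big).
\]
\begin{itemize}
\item[(a)] If $\Lambda(\mathbf a)\le\Lambda$, then for Haar-almost every $\Xg$
the deterministic law satisfies
\[
 \limsup_{j\to\infty}\|X(jT)-\Xg\|^{1/j}\ge1-\tfrac18gmT\eps(n^2).
\]
\item[(b)] Fix a list of $K$ amplitude vectors with
$\Lambda(\mathbf a)\le\Lambda$, and assume $\eps:=\eps(n/K)\le10^{-2}$. There is
a gate with eigenphases in $[-1,1]$ and $\|\Xg-I\|>0.95$ such that, whichever
member of the list is used in each period,
\[
 \|X(jT)-I\|\le\sqrt\eps\qquad\text{for all }jT\le\frac{c}{gm\sqrt\eps}.
\]
\end{itemize}
\end{theorem}

By (b), switching among polynomially many amplitude vectors does not remove the
doubly exponential delay.

\begin{theorem}[Resampled Amplitudes]\label{tsto}
There are absolute constants $c_0,C_0>0$ with the following property. Let
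\eqref{sys} satisfy (H) and have gap $\lambda$. Assume that
\[
 0<\nu\le c_0\Big(\frac{\lambda}{m\log_2n}\Big)^2,\qquad T=2\pi M,\qquad
 gmT\le\nu,\qquad V(\Xg)\le1 .
\]
\begin{itemize}
\item[(a)] For the uniform law with $M\ge\nu^{-56}$ and all $j\ge0$,
\[
 \EE V(Y(jT))\le\exp\Big(-\frac{g\mu}{n^2}\,j\Big)V(\Xg).
\]
\item[(b)] For the Gaussian law with $M\ge\nu^{-4}$ and all $j\ge0$,
\[
 \EE V(Y(jT))\le
 \exp\Big(-(1-C_0\nu^{1/8})\frac{g\mu}{4n^2}\,jT\Big)V(\Xg).
\]
\end{itemize}
\end{theorem}

The condition $T=2\pi M$ only fixes the unit of time: the highest reference
frequency is $1$. The condition $V(\Xg)\le1$ holds whenever the eigenphases lie
in $[-\pi/2,\pi/2]$.

\begin{theorem}[Optimality]\label{topt}
Assume (H). Replace \eqref{ref} by any piecewise continuous reference control,
deterministic or random, whose law does not depend on $\Xg$. Keep the feedback
\eqref{loop}, with any gain $g$. If, at some time $t$,
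$\EE V(Y(t))\le\eta V(\Xg)$ for all $\Xg$ near $I$, then
\[
 \eta\ge\exp\Big(-\frac{g\mu}{4(n^2-1)}\,t\Big).
\]
\end{theorem}

For the chain, $\nu=O(N^{-4})$. The exponent in Theorem \ref{tsto}(b) is then
optimal up to a factor $1+O(N^{-1/2})$.

\begin{proof}[Proof of Corollary \ref{cor}]
Part 1 is Theorem \ref{tdet} with $K=1$. For part 2, take $\nu=cN^{-4}$,
$M=\lceil\nu^{-56}\rceil$, $T=2\pi M$ and $g=\nu/(mT)$. Every draw has
$\Lambda(\mathbf a)\le m\nu\sqrt{3M}$. By \eqref{dist}, Theorem \ref{tsto}(a)
and Markov's inequality, $\|X(jT)-\Xg\|>\delta$ has probability at most
$4n\delta^{-2}e^{-g\mu j/n^2}$. This is at most $\delta$ once
$j\ge n^2(g\mu)^{-1}\ln(4n/\delta^3)$.
\end{proof}

\subsection{Proof of the Main Deterministic Result}\label{pdet}

The feedback moves the error only in the directions $s_k(t)$. These stay very
close to a subspace of small dimension.

\begin{lemma}\label{lwidth}
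If $\Lambda(\mathbf a)\le\Lambda$ and $D>0$, there is a subspace
$E\subset\mathfrak u(n)$ with $\dim E<D$ such that every $s_k(t)$ is within
$\eps(D)$ of $E$ in operator norm.
\end{lemma}

\begin{proof}
The functions $U$ and $U^{-1}$ are entire, and unitary on the real axis. One has
$|\sin\ell\omega(t+\iota y)|\le\cosh(M\omega y)$. Gronwall's inequality on
vertical segments gives $\|U^{\pm1}\|\le e^{\Lambda\sinh1}$ for
$|y|\le1/(M\omega)$. Hence $\|U^{-1}S_kU\|\le e^{3\Lambda}$ on this strip, and
the Fourier coefficients of $s_k$ obey
$\|\widehat s_k(p)\|\le e^{3\Lambda-|p|/M}$. As $s_k$ is even,
$\widehat s_k(p)=\widehat s_k(-p)\in\mathfrak u(n)$.

Let $q=\lceil D/m\rceil-1$, and let $E$ be spanned by the $\widehat s_k(p)$ with
$0\le p<q$. Then $\dim E\le mq<D$. The discarded terms have total norm at most
\[
 2e^{3\Lambda}\sum_{p\ge q}e^{-p/M}\le2Me^{3\Lambda-(q-1)/M}\le\eps(D).
 \qedhere
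\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{tdet}(a)]
In the coordinates $Y=e^z$ one has $Z(Y)=z/8+O(\|z\|^3)$. The linearization of
\eqref{loop} at $I$ is therefore
\begin{equation}\label{lin}
 \dot z=-A(t)z,\qquad A(t)z=\frac g8\sum_k\langle z,s_k(t)\rangle s_k(t).
\end{equation}
The operator $A(t)$ is symmetric and nonnegative, and $A(T-t)=A(t)$. So the
propagator over the second half-period is the adjoint of the propagator $\Psi$
over the first. The monodromy $\Phi=\Psi^*\Psi$ is thus symmetric and positive.
Let $\rho\le1$ be its largest eigenvalue.

Apply Lemma \ref{lwidth} with $D=n^2$, and take a unit vector $y\perp E$. The
solution of \eqref{lin} with $z(0)=y$ has $|z(t)|\le1$, so
$|\langle y,\dot z\rangle|\le gm\eps(n^2)/8$. Consequently
\[
 \rho\ge\langle y,\Phi y\rangle\ge1-gmT\eps(n^2)/8 .
\]

It remains to show that almost no orbit converges faster than $\rho^j$, which is
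a standard cone argument. Let $P$ be the time-$T$ map of \eqref{loop} and let
$E_+=\ker(\Phi-\rho)$. Fix $\rho'\in(0,\rho)$ larger than the other eigenvalues.
On a small ball $\mathcal B$ around $z=0$, the map $P-\Phi$ has arbitrarily
small Lipschitz constant. Suppose that $z,z'\in\mathcal B$ and that the $E_+$
component of $z-z'$ is at least as long as its $E_+^\perp$ component. Then
$Pz-Pz'$ has the same property, and its $E_+$ component is at least $\rho'$
times as long as before.

Each translate of $E_+$ therefore contains at most one point whose orbit stays
in $\mathcal B$ and satisfies $\limsup|P^jz|^{1/j}<\rho'$. By Fubini's theorem
these points form a null set. Every $Y\in\mathcal W$ with
$\limsup\|P^jY-I\|^{1/j}<\rho'$ is sent into that set by an iterate of $P$. As
$P$ is a local diffeomorphism, such $Y$ also form a null set. Let
$\rho'\uparrow\rho$ along a sequence and use \eqref{dist}.
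\end{proof}

Far from $I$, the error can also move along commutators of the $s_k(t)$. The
gate in part (b) is chosen so that this brings almost no decrease of $V$.

\begin{proof}[Proof of Theorem \ref{tdet}(b)]
Apply Lemma \ref{lwidth} with $D=n/K$ to each member of the list, and let $E$ be
the sum of the resulting subspaces. Then $\dim E<n$, so $E+[E,E]$ has dimension
at most $n(n-1)/2<n^2$. Choose $Z_*\in\mathfrak u(n)$ orthogonal to it, with
$\|Z_*\|=\alpha(1)<1$. Let $Y_*\in\mathcal W$ satisfy $Z(Y_*)=Z_*$, and put
$\Xg=Y_*^\dag$. Its eigenphases lie in $[-1,1]$, and
$\|\Xg-I\|=2\sin\frac12>0.95$. For all $k,l,t,t'$,
\begin{equation}\label{orth}
 |\langle Z_*,s_k(t)\rangle|\le\eps,\qquad
 |\langle Z_*,[s_k(t),s_l(t')]\rangle|\le6\eps .
\end{equation}

Write $Y(t)=\Gamma(t)Y_*$, $\Xi=\sum_k\widetilde u_ks_k$ and
$L(t)=\int_0^t\sum_k|\widetilde u_k|$. Then $\dot\Gamma=\Xi\Gamma$,
$\|\Gamma(t)-I\|\le L(t)$ and $\Gamma(jT)=X(jT)$. It suffices to bound from
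below any time $t$ at which $L:=L(t)$ equals $\sqrt\eps\le1/10$.

At such a time $\Gamma(t)=e^w$, with $w\in\mathfrak u(n)$ and $\|w\|\le2L$.
Inserting the Dyson series into the logarithm gives the Magnus expansion
\[
 w=\int_0^t\Xi(s)\,ds+\frac12\int_0^t\!\!\int_0^s[\Xi(s),\Xi(s')]\,ds'ds+w',
 \qquad\|w'\|\le CL^3 .
\]
By \eqref{orth}, $|\langle Z_*,w\rangle|\le C(\eps L+L^3)\le C\eps^{3/2}$.

For $s\in[0,1]$, the Hermitian part of $e^{sw}Y_*$ is at least
$\cos1-\frac15>0$. Lemma \ref{lconv} in Appendix \ref{aconv} shows that
$s\mapsto V(e^{sw}Y_*)$ is convex on $[0,1]$. By \eqref{grad},
$V(Y(t))\ge V(Y_*)+4\langle Z_*,w\rangle$, and so \eqref{energy} gives
$\mathcal E(t)\le Cg\eps^{3/2}$. By the Cauchy--Schwarz inequality,
\[
 \eps=L^2\le mt\,\mathcal E(t)\le Cgmt\,\eps^{3/2}.
\]
Hence $t\ge c/(gm\sqrt\eps)$.
\end{proof}

\subsection{Proof of the Main Stochastic Result}\label{psto}

The first lemma bounds the progress of the nonlinear loop in one period by the
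open-loop Gramian. Its constants do not depend on $n$, although $V\le1$ allows
eigenvalues at distance of order $n^{-1/2}$ from $-1$.

\begin{lemma}\label{lperiod}
Let $\beta=gmT\le1$, $Y_*=Y(0)$, $0<V(Y_*)\le1$ and $Z_*=Z(Y_*)$. Put
$\mathcal G=|Z_*|^{-2}\int_0^T\sum_k\langle Z_*,s_k(t)\rangle^2dt$. Then
\[
 V(Y(T))\le\Big(1-\min\Big\{\frac{g\,\mathcal G}{4(1+24\beta)^2},
 \frac1n\Big\}\Big)V(Y_*).
\]
\end{lemma}

\begin{proof}
Let $\mathcal E=\mathcal E(T)$ and $L=\sqrt{mT\mathcal E}$, so that
$\|Y(t)-Y_*\|\le L$ on $[0,T]$. If $L^2\ge1/(n+1)$, then by \eqref{energy} $V$
drops by at least $4/(\beta(n+1))\ge1/n$, which suffices. Assume from now on
that $L^2\le1/(n+1)$.

Let $x_i=\tan^2(\theta_i/2)\le n$, where the $\theta_i$ are the eigenphases of
$Y_*$, and put $\kappa=\frac1n\sum_i(1+x_i)^2$. Write $R=(I+Y(t))^{-1}$ and
$R_*=(I+Y_*)^{-1}$. The singular values of $R_*$ are $\frac12\sqrt{1+x_i}$, so
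$L\|R_*\|\le\frac12$. Since $R=(I+R_*(Y-Y_*))^{-1}R_*$, each Schatten norm of
$R$ is at most twice that of $R_*$. For $p=1,2,3$,
\[
 R^p-R_*^p=-\sum_{i=1}^pR^i(Y-Y_*)R_*^{p+1-i}.
\]
Apply H\"older's inequality with exponent $p+1$ for each factor $R$ or $R_*$.
The normalized trace norm of $R^p-R_*^p$ is then at most
\[
 L\,(2+\dots+2^p)\,2^{-p-1}\,\frac1n\sum_i(1+x_i)^{(p+1)/2}\le\kappa L .
\]
As $Z(Y)=R-3R^2+2R^3$ and $\|s_k\|\le1$, it follows that
$|\widetilde u_k+g\langle Z_*,s_k\rangle|\le6g\kappa L$. Taking $L^2$ norms in
$(k,t)$ gives
\begin{equation}\label{EG}
 g|Z_*|\sqrt{\mathcal G}\le(1+6\beta\kappa)\sqrt{\mathcal E}.
\end{equation}

Next, $16|Z_*|^2=\frac1n\sum_ix_i(1+x_i)^2\ge V(Y_*)$. By the Cauchy--Schwarz
inequality,
\[
 \kappa^2\le\Big(\frac1n\sum_i(1+x_i)\Big)\Big(\frac1n\sum_i(1+x_i)^3\Big)
 \le2(\kappa+16|Z_*|^2),
\]
whence $\kappa\le2+8|Z_*|$. The function $x/(1+12\beta+48\beta x)$ is increasing
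for $x\ge0$. Using $|Z_*|\ge\frac14\sqrt{V(Y_*)}$ and $V(Y_*)\le1$, one gets
\[
 \frac{|Z_*|}{1+6\beta\kappa}\ge\frac{\sqrt{V(Y_*)}}{4(1+24\beta)} .
\]
Together with \eqref{EG} and \eqref{energy}, this proves the lemma.
\end{proof}

Assume now the hypotheses of Theorem \ref{tsto}, and set
\[
 r=\lceil\log_{10}(n/\nu^4)\rceil,\qquad\tau=20r,\qquad
 J=\Big\lceil\frac{1024\ln n}{\nu^2\lambda}\Big\rceil,\qquad t_0=J\tau .
\]
Let $Q=m\lambda^{-1}\log_2n\le\sqrt{c_0/\nu}$. One has
$\tau\le C(\log_2n+\ln\frac1\nu)$. Therefore
$m^{3/2}\tau/\sqrt\lambda\le CQ^{3/2}\ln\frac1\nu$ and
$mt_0\le CQ(Q+\ln\frac1\nu)\nu^{-2}$. If $c_0$ is small enough, this gives
\begin{equation}\label{small}
 256\,m^{3/2}\tau\nu^{7/8}\le\sqrt\lambda,\qquad mt_0\le\nu^{-3}.
\end{equation}

Let $2t_0\le t_1\le T/2$ and $\Delta=t_1-t_0$. Fix $Z_0\in\mathfrak{su}(n)$ with
$|Z_0|=1$, and put $\chi_k(U)=\langle Z_0,U^\dag S_kU\rangle$. For a control $u$
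on $[0,t_1]$, let $U_u$ be the solution of \eqref{sys} and define
\[
 F(u)=\Big(\frac{n^2}{\mu\Delta}\int_{t_0}^{t_1}\sum_{k<m}\chi_k(U_u(t))^2dt
 \Big)^{1/2},\qquad\Theta(u)=\min\{F(u)^2,\nu^{-1/8}\}.
\]
Write $\|u\|_1=\sum_k\int_0^{t_1}|u_k|$. Since
$\|U_u(t)-U_{u'}(t)\|\le\|u-u'\|_1$, one has $|F(u)-F(u')|\le2n\|u-u'\|_1$.
Hence
\begin{equation}\label{lip}
 |\Theta(u)-\Theta(u')|\le\frac{4n}\nu\|u-u'\|_1 .
\end{equation}

The next result contrasts with Lemma \ref{lwidth}. Each single reference nearly
misses most of the dimensions of $\mathfrak u(n)$. Yet any direction fixed in
advance receives, on average, nearly its full share of excitation.

\begin{proposition}\label{pexc}
The bound $\EE\,\Theta(\overline u)\ge1-C\nu^{1/8}$ holds
\begin{itemize}
\item[(i)] for Gaussian amplitudes, if $M\ge\nu^{-4}$ and $2t_0\le t_1\le T/2$;
\item[(ii)] for uniform amplitudes, if $M\ge\nu^{-56}$ and $t_1=2t_0$.
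\end{itemize}
\end{proposition}

\begin{proof}
Let $u^G_k(t)=\nu M^{-1/2}\sum_\ell\xi_{k\ell}\sin(\ell t/M)$ be the Gaussian
reference, where the $\xi_k$ are independent standard Gaussian vectors in
$\RR^M$.

\smallskip\noindent\textbf{Step 1: independent pulses inside the reference.}
Divide $[0,t_0]$ into the windows $I_j=[(j-1)\tau,j\tau]$, $j\le J$. Take the
vectors $h_j$ and the functions $\phi_j,\psi_j$ of Lemma \ref{lpulse} in
Appendix \ref{apulse}. Since $\sum_jh_jh_j^{\mathsf T}\le4I$, one may write
$\xi_k=\xi_k'+\frac12\sum_jy_{kj}h_j$. Here the $y_{kj}$ are standard normal,
the $\xi'_k$ are centred Gaussian with covariance
$I-\frac14\sum_jh_jh_j^{\mathsf T}$, and all of them are independent. Let $b_k$
be the part of $u_k^G$ coming from $\xi_k'$. Then $\EE|b_k(t)|\le\nu$. Compare
\[
 u_k^G=b_k+\frac\nu2\sum_jy_{kj}\phi_j\qquad\text{with}\qquad
 u_k^\circ=b_k+\frac\nu2\sum_jy_{kj}\psi_j .
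\]
By Lemma \ref{lpulse} and \eqref{small},
$\EE\|u^G-u^\circ\|_1\le20\nu mJ10^{-r}\le20\nu^2/n$. So \eqref{lip} gives
\begin{equation}\label{loc}
 \EE|\Theta(u^G)-\Theta(u^\circ)|\le80\nu .
\end{equation}
Each $\psi_j$ is supported in $I_j$. Conditionally on $b$, the restrictions of
$u^\circ$ to different windows are therefore independent, and $u^\circ=b$ after
time $t_0$.

\smallskip\noindent\textbf{Step 2: contraction in one window.}
Call $I_j$ \emph{quiet} if $\sum_k\int_{I_j}|b_k|\le m\tau\nu^{7/8}$. Call $b$
\emph{good} if at least half of the windows are quiet. Two applications of
Markov's inequality show that $b$ is good with probability at least
$1-2\nu^{1/8}$. Fix a good $b$, and write $\EE_b$ for the conditional
expectation.

Let $I_j=[t',t'']$ be quiet. Let $W(\cdot,\cdot)$ be the unitary propagator of
$\dot v=\sum_ku_k^\circ B_kv$ on $\mathcal H$, and put $W=W(t'',t')$. Gaussian
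integration by parts gives
\[
 \EE_b[y_{kj}W]=\EE_b\frac{\partial W}{\partial y_{kj}}
 =\frac\nu2\int_{I_j}\psi_j(s)\,\EE_b[W(t'',s)B_kW(s,t')]\,ds .
\]
The operator in brackets differs from $B_k$ by at most
$64\sum_l\int_{I_j}|u_l^\circ|$ in norm. The conditional mean of this bound is
at most $128m\tau\nu^{7/8}$. Recall that $\psi_j\ge0$ and $\int\psi_j\ge\frac12$.
For a unit vector $v\in\mathcal H$, the gap and \eqref{small} now give
\[
 \Big(\sum_k\|\EE_b[y_{kj}W]v\|^2\Big)^{1/2}
 \ge\frac\nu4\big(\sqrt\lambda-128m^{3/2}\tau\nu^{7/8}\big)
 \ge\frac{\nu\sqrt\lambda}8 .
\]
The random variables $1,y_{1j},\dots,y_{mj}$ are orthonormal, and $\|Wv\|=1$.
Bessel's inequality yields $\|\EE_bWv\|^2\le1-\nu^2\lambda/64$. Thus
$\|\EE_bW\|\le e^{-\nu^2\lambda/128}$. On the other windows the mean propagator
has norm at most $1$. By conditional independence,
\begin{equation}\label{design}
 \big\|\EE_b\,\mathcal R(U_{u^\circ}(t))|_{\mathcal H}\big\|
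 \le e^{-J\nu^2\lambda/256}\le n^{-4},\qquad t_0\le t\le t_1 .
\end{equation}

\smallskip\noindent\textbf{Step 3: moments.}
The function $\chi_k^4$ is the matrix coefficient of $\mathcal R$ between
$Z_0^{\otimes4}$ and $S_k^{\otimes4}$. Replacing two factors of each vector by
$I$ gives $\chi_k^2$. By \eqref{design}, for $p=2,4$ the mean
$\EE_b\chi_k(U_{u^\circ}(t))^p$ is within $n^{-4}|S_k|^p$ of its Haar value.
Lemma \ref{lhaar} in Appendix \ref{agap} then gives, for $k<m$,
\[
 \EE_b\chi_k^2\ge\Big(\frac1{n^2-1}-\frac1{n^4}\Big)|S_k|^2
 \ge\frac{|S_k|^2}{n^2},\qquad\EE_b\chi_k^4\le\frac{C|S_k|^4}{n^4}.
\]
Hence $\EE_bF(u^\circ)^2\ge1$ and, by Minkowski's inequality,
$\EE_bF(u^\circ)^4\le C$. Since $\Theta\ge F^2-\nu^{1/8}F^4$, one has
$\EE_b\Theta(u^\circ)\ge1-C\nu^{1/8}$ for every good $b$. Averaging over $b$ and
using \eqref{loc} proves (i).

\smallskip\noindent\textbf{Step 4: uniform amplitudes.}
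Write $a_{k\ell}=\nu M^{-1/2}x_{k\ell}$, with $x_{k\ell}$ uniform of variance
$1$. Let $t_1=2t_0$ and $D=\lceil30t_1\rceil$. Then $D\ge r$ and $M\ge4D^2$. Let
$\Pi$ be the projection of Lemma \ref{lclt} in Appendix \ref{aclt}. That lemma
provides a coupling of the $x_k$ with the $\xi_k$ for which the event
$\Omega=\{\Pi x_k=\Pi\xi_k\text{ for all }k\}$ satisfies
\[
 \mathbb P(\Omega^c)\le CmD^2M^{-1/8}\le C\nu^{-6}\nu^7=C\nu .
\]

For $t\le t_1$, expand $\sin(ty)$ by Taylor's formula in $y=\ell/M\in[0,1]$. It
is a polynomial in $y$ of degree less than $D$, plus a remainder $e_\ell(t)$
with $|e_\ell(t)|\le t_1^D/D!\le10^{-D}$. On $\Omega$ the polynomial parts
cancel, so
\[
 \overline u_k(t)-u_k^G(t)
 =\nu M^{-1/2}\sum_\ell x_{k\ell}e_\ell(t)
 -\nu M^{-1/2}\sum_\ell\xi_{k\ell}e_\ell(t).
\]
Each of the two terms has second moment at most $\nu^210^{-2D}$. Thus
\[
 \EE[\mathbf 1_\Omega\|\overline u-u^G\|_1]\le2\nu mt_110^{-r}\le4\nu^2/n .
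\]
By \eqref{lip} and $0\le\Theta\le\nu^{-1/8}$,
$\EE|\Theta(\overline u)-\Theta(u^G)|\le16\nu+C\nu^{7/8}$. So (ii) follows from
(i).
\end{proof}

\begin{proof}[Proof of Theorem \ref{tsto}]
Take $t_1=2t_0$ in case (a) and $t_1=T/2$ in case (b). Condition on the past at
time $jT$. Then $Y_*=Y(jT)$ is fixed, $V(Y_*)\le1$, and the next amplitudes
retain their law. One may assume $Y_*\ne I$. Write
\[
 Z(Y_*)/|Z(Y_*)|=\zeta\,\iota I+\sqrt{1-\zeta^2}\,Z_0,\qquad
 Z_0\in\mathfrak{su}(n),\quad|Z_0|=1 .
\]
Use (H), the symmetry $s_k(T-t)=s_k(t)$, and the bounds $2\Delta\le T$ and
$\mu\le n^2$. The quantity $\mathcal G$ of Lemma \ref{lperiod} satisfies
\[
 \mathcal G\ge T\zeta^2+(1-\zeta^2)\frac{2\mu\Delta}{n^2}F(\overline u)^2
 \ge\mathcal G':=\frac{2\mu\Delta}{n^2}
 \big(\zeta^2+(1-\zeta^2)\Theta(\overline u)\big).
\]
Moreover $g\mathcal G'\le\nu^{7/8}n^{-2}\le1/n$. The minimum in Lemma
\ref{lperiod} is therefore at least $g\mathcal G'/(4(1+24\nu)^2)$. By
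Proposition \ref{pexc},
\[
 \EE\big[V(Y((j+1)T))\mid\text{past}\big]
 \le\Big(1-(1-C\nu^{1/8})\frac{g\mu\Delta}{2n^2}\Big)V(Y(jT)).
\]
In case (a), $\Delta=t_0\ge4$, and $C\nu^{1/8}\le\frac12$ if $c_0$ is small. In
case (b), $\Delta\ge(1-\nu)T/2$ by \eqref{small}. Iteration gives both claims.
\end{proof}

\subsection{Proof of the Optimality Result}\label{popt}

\begin{proof}[Proof of Theorem \ref{topt}]
By (H), the linearization \eqref{lin} preserves $\mathfrak{su}(n)$, which has
dimension $d=n^2-1$. Let $\Phi$ be its propagator on this space over $[0,t]$.
Whatever the reference, the restriction of $A$ has trace $g\mu/8$ at all times.
Hence $\det\Phi=e^{-g\mu t/8}$.

Take $Y(0)=e^{sz}$ with $z\in\mathfrak{su}(n)$ and let $s\to0$. Since
$V(e^z)=|z|^2/4+O(\|z\|^4)$, Fatou's lemma gives $\EE|\Phi z|^2\le\eta|z|^2$.
Average this over an orthonormal basis, and apply the arithmetic--geometric mean
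inequality to the eigenvalues of $\Phi^*\Phi$. One obtains
$\eta\ge\EE(\det\Phi)^{2/d}=e^{-g\mu t/(4d)}$.
\end{proof}

\section{Concluding Remarks}\label{sconc}

The proofs give a precise form to the explanation suggested in
\cite[Remark 3]{SPR}. The total damping of the linearized loop is the same for
all references. A fixed reference with few harmonics spends almost all of it on
polynomially many of the $4^N$ dimensions. Resampling spreads it over all of
them. With no decomposition of the goal into elementary gates, the stochastic
law then comes within a factor $\poly(N)\ln(1/\delta)$ of the $O(4^N)$ cost of
generic circuit synthesis \cite{SBM}.

The results have three limits. First, the polynomials in Theorem \ref{tsto} are
large and have not been optimized, so the theorem does not cover the two-qubit
simulations of \cite{SPR}. Second, the finite-time bound of Theorem
\ref{tdet}(b) concerns a worst-case gate. For typical gates only the asymptotic
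rate is bounded. Third, the sharp constant is proved only for Gaussian
amplitudes. Whether uniform amplitudes attain it is left open.

\appendix

\section{Convexity of $V$}\label{aconv}

\begin{lemma}\label{lconv}
Let $w\in\mathfrak u(n)$ and $Y\in\mathrm U(n)$. The function
$s\mapsto V(e^{sw}Y)$ is convex on any interval on which the eigenphases of
$e^{sw}Y$ stay in $(-\pi/2,\pi/2)$.
\end{lemma}

\begin{proof}
It suffices to compute at $s=0$, in an orthonormal eigenbasis of $Y$. At a
diagonal matrix, the differential of the rational function $Z$ multiplies each
entry by a divided difference. So $\frac d{ds}Z(e^{sw}Y)$ has entries
\[
 w_{ij}\,\frac{\iota(\alpha(\theta_i)-\alpha(\theta_j))}
 {e^{\iota(\theta_i-\theta_j)}-1},
\]
where the fraction is read as $\alpha'(\theta_i)$ if $\theta_i=\theta_j$. By
\eqref{grad},
\[
 \frac{d^2}{ds^2}V(e^{sw}Y)=\frac2n\sum_{i,j}|w_{ij}|^2
 \big(\alpha(\theta_i)-\alpha(\theta_j)\big)\cot\frac{\theta_i-\theta_j}2,
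\]
with the corresponding limit for equal phases. Each term is nonnegative, because
$\alpha$ is increasing and $|\theta_i-\theta_j|<\pi$.
\end{proof}

\section{Localized Sine Polynomials}\label{apulse}

\begin{lemma}\label{lpulse}
Let $r\ge2$ and $J\ge1$ be integers, let $\tau=20r$, and assume
$J\tau\le\pi M$. There are vectors $h_1,\dots,h_J\in\RR^M$ with
$\sum_jh_jh_j^{\mathsf T}\le4I$, and functions $\psi_j\ge0$ supported in
$I_j=[(j-1)\tau,j\tau]$ with $\frac12\le\int\psi_j\le1$, such that
\[
 \phi_j(t):=M^{-1/2}\sum_{\ell=1}^Mh_{j\ell}\sin(\ell t/M)
 \quad\text{satisfies}\quad\int_0^{\pi M}|\phi_j-\psi_j|\le40\cdot10^{-r}.
\]
\end{lemma}

\begin{proof}
Let $q=\lceil M/r\rceil$ and consider the Jackson kernel
\[
 \varphi_0(t)=\Big(\frac{\sin(qt/2M)}{q\sin(t/2M)}\Big)^{2r}.
\]
It is an even nonnegative trigonometric polynomial in $t/M$ of degree
$r(q-1)\le M$, with maximum $\varphi_0(0)=1$. Bernstein's inequality gives
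$|\varphi_0'|\le1$, so its integral over a period is at least $1$. Let $\varphi$
be $\varphi_0$ divided by this integral. Then
$\varphi(t)\le\min\{1,(\pi r/|t|)^{2r}\}$ for $|t|\le\pi M$. Its mass on
$\tau/2\le|t|\le\pi M$ is at most
$\frac{20r}{2r-1}(\pi/10)^{2r}\le20\cdot10^{-r}$.

Let $c_j$ be the centre of $I_j$. Put
$\phi_j(t)=\varphi(t-c_j)-\varphi(t+c_j)$ and
$\psi_j(t)=\varphi(t-c_j)\mathbf 1_{I_j}(t)$. The function $\phi_j$ is odd, so
it has the required form, which defines $h_j$. The tail bound gives the claims
on $\int\psi_j$ and on $\phi_j-\psi_j$.

The $2J$ points $\pm c_j$ are $\tau$-separated modulo $2\pi M$. Hence
\[
 \sum_{j,\pm}\varphi(t\pm c_j)\le
 1+2\sum_{i\ge1}\Big(\frac\pi{10(2i-1)}\Big)^{2r}\le2 .
\]
For $x\in\RR^J$, Parseval's identity and the Cauchy--Schwarz inequality give
\[
 \pi\Big\|\sum_jx_jh_j\Big\|^2=\int_0^{2\pi M}\Big(\sum_jx_j\phi_j\Big)^2dt
 \le2\int_0^{2\pi M}\sum_{j,\pm}x_j^2\varphi(t\pm c_j)\,dt=4\|x\|^2 .
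\]
This implies $\sum_jh_jh_j^{\mathsf T}\le4I$.
\end{proof}

\section{Comparison of Uniform and Gaussian Amplitudes}\label{aclt}

The following is \cite[Proposition 10]{EK}, in the form given in
\cite[Lemma 9]{MM}. If $f$ is an isotropic log-concave density on $\RR^D$ and
$G_s$ is the density of $\mathcal N(0,s^2I)$, then
\begin{equation}\label{ek}
 \|f-f*G_s\|_{L^1}\le CDs .
\end{equation}
Its use to pass from smooth test functions to total variation follows \cite{MM}.

\begin{lemma}\label{lclt}
Let $M\ge4D^2$. Let $\Pi$ be the orthogonal projection of $\RR^M$ onto the space
of vectors $(p(\ell/M))_{\ell=1}^M$, where $p$ is a polynomial of degree less
than $D$. Let $x$ have independent centred uniform coordinates of variance $1$,
and let $\xi$ be standard Gaussian. Then the total variation distance between
$\Pi x$ and $\Pi\xi$ is at most $CD^2M^{-1/8}$.
\end{lemma}

\begin{proof}
Let $\deg p<D$ and $\max_{[0,1]}|p|=1$. Markov's polynomial inequality gives
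$|p'|\le2D^2$ on $[0,1]$. So $|p|\ge\frac12$ on a subinterval of length
$1/(4D^2)$, which contains at least $M/(8D^2)$ of the points $\ell/M$. Hence
$\sum_\ell p(\ell/M)^2\ge M/(32D^2)$. It follows that the columns $\Pi_\ell$ of
$\Pi$ satisfy $\|\Pi_\ell\|\le6D/\sqrt M$. As $\sum_\ell\|\Pi_\ell\|^2=D$, one
gets $\sum_\ell\|\Pi_\ell\|^3\le6D^2/\sqrt M$.

Let $h$ be a Borel function on the range of $\Pi$ with $|h|\le1$. The third
derivatives of $h*G_s$ along unit vectors are bounded by $Cs^{-3}$. Replace the
$x_\ell$ by the $\xi_\ell$ one at a time (Lindeberg's method). Their first two
moments agree, so Taylor's formula gives
\[
 |\EE(h*G_s)(\Pi x)-\EE(h*G_s)(\Pi\xi)|\le Cs^{-3}D^2M^{-1/2}.
\]
Both $\Pi x$ and $\Pi\xi$ are isotropic and log-concave on the range of $\Pi$.
By \eqref{ek}, removing the convolutions costs at most $CDs$. Take
$s=M^{-1/8}$.
\end{proof}

\section{Haar Moments and the Gap of the Chain}\label{agap}

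\begin{lemma}\label{lhaar}
Let $Z_0,S\in\mathfrak{su}(n)$ with $|Z_0|=1$, and let
$\chi(U)=\langle Z_0,U^\dag SU\rangle$. Under Haar measure,
$\EE\chi^2=|S|^2/(n^2-1)$ and $\EE\chi^4\le9^4(\EE\chi^2)^2$.
\end{lemma}

\begin{proof}
The first claim is Schur orthogonality. For the second, give $\mathrm{SU}(n)$
the metric $\mathrm{Tr}(A^\dag B)$. Its Ricci curvature is $n/2$. As a
coefficient of the adjoint representation, $\chi$ is an eigenfunction of the
Laplacian with eigenvalue $-2n$. By the Bakry--\'Emery theorem \cite{BE}, if a
compact manifold has Ricci curvature at least $\rho_0>0$, then its heat
semigroup is a contraction from $L^2$ to $L^4$ of the normalized volume whenever
$e^{2\rho_0t}\ge3$. Taking $e^{nt}=3$ gives
$\|\chi\|_{L^4}\le e^{2nt}\|\chi\|_{L^2}=9\|\chi\|_{L^2}$.
\end{proof}

\begin{lemma}
The chain satisfies (H) and has a gap $\lambda>0$ independent of $N$.
\end{lemma}

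\begin{proof}
Consider the five traceless controls supported on qubits $i,i+1$. The four local
ones generate $\mathfrak{su}(2)\oplus\mathfrak{su}(2)$. This algebra acts
irreducibly on its orthogonal complement in $\mathfrak{su}(4)$, which contains
the fifth control. So the five generate $\mathfrak{su}(4)$.

Let $P_i$ be the Haar average of $\mathcal R$ over the unitary group of these
two qubits. The restriction of $\mathcal R$ to that group is a multiple of a
representation that does not depend on $N$ or $i$. The sum of $B_k^\dag B_k$
over the five controls is therefore at least $c(I-P_i)$. Each control belongs to
at most two pairs, so $\sum_kB_k^\dag B_k\ge\frac c2\sum_i(I-P_i)$.

For qubits and fourth moments, \cite[Theorem 5, part 1]{BHH} states that
$\frac1{N-1}\sum_iP_i$ has norm at most $1-c/N$ on $\mathcal H$. Hence
$\sum_i(I-P_i)\ge c/2$ on $\mathcal H$, which gives the gap. Finally,
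nearest-neighbour copies of $\mathfrak{su}(4)$ generate $\mathfrak{su}(2^N)$,
and the rest of (H) is immediate.
\end{proof}

\begin{thebibliography}{99}

\bibitem{SPR} H.~B. Silveira, P.~S. Pereira da Silva and P. Rouchon, Quantum
gate generation by $T$-sampling stabilization, arXiv:1308.1504.

\bibitem{Coron} J.-M. Coron, Global asymptotic stabilization for controllable
systems without drift, \emph{Math. Control Signals Systems} 5 (1992), 295--312.

\bibitem{SPR09} H.~B. Silveira, P.~S. Pereira da Silva and P. Rouchon, A
time-periodic Lyapunov approach for motion planning of controllable driftless
systems on $\mathrm{SU}(n)$, arXiv:0902.4437.

\bibitem{PR} P.~S. Pereira da Silva and P. Rouchon, On encoded quantum gate
generation by iterative Lyapunov-based methods, arXiv:2409.01153.

\bibitem{SV} T. Strohmer and R. Vershynin, A randomized Kaczmarz algorithm with
exponential convergence, \emph{J. Fourier Anal. Appl.} 15 (2009), 262--278.

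\bibitem{SY} R. Sun and Y. Ye, Worst-case complexity of cyclic coordinate
descent: $O(n^2)$ gap with randomized version, \emph{Math. Program.} 185 (2021),
487--520.

\bibitem{LM} S. Lloyd and S. Montangero, Information theoretical analysis of
quantum optimal control, \emph{Phys. Rev. Lett.} 113 (2014), 010502.

\bibitem{MEA} A.~B. Magann, S.~E. Economou and C. Arenz, Randomized adaptive
quantum state preparation, \emph{Phys. Rev. Research} 5 (2023), 033227.

\bibitem{MADS} E. Malvetti, C. Arenz, G. Dirr and T. Schulte-Herbr\"uggen,
Randomized gradient descents on Riemannian manifolds: almost sure convergence to
global minima in and beyond quantum optimization, arXiv:2405.12039.

\bibitem{On} E. Onorati, O. Buerschaper, M. Kliesch, W. Brown, A.~H. Werner and
J. Eisert, Mixing properties of stochastic quantum Hamiltonians, \emph{Comm.
Math. Phys.} 355 (2017), 905--947.

\bibitem{BBK} L. Banchi, D. Burgarth and M.~J. Kastoryano, Driven quantum
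dynamics: will it blend?, arXiv:1704.03041.

\bibitem{BHH} F.~G.~S.~L. Brand\~ao, A.~W. Harrow and M. Horodecki, Local random
quantum circuits are approximate polynomial-designs, \emph{Comm. Math. Phys.}
346 (2016), 397--434; arXiv:1208.0692.

\bibitem{EK} R. Eldan and B. Klartag, Pointwise estimates for marginals of
convex bodies, \emph{J. Funct. Anal.} 254 (2008), 2275--2293.

\bibitem{MM} E.~S. Meckes and M.~W. Meckes, On the equivalence of modes of
convergence for log-concave measures, arXiv:1312.3094.

\bibitem{SBM} V.~V. Shende, S.~S. Bullock and I.~L. Markov, Synthesis of
quantum-logic circuits, \emph{IEEE Trans. Computer-Aided Design} 25 (2006),
1000--1010.

\bibitem{BE} D. Bakry and M. \'Emery, Diffusions hypercontractives,
\emph{S\'eminaire de Probabilit\'es XIX}, Lecture Notes in Math. 1123, Springer,
1985, 177--206.

\end{thebibliography}

\end{document}
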